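# Loss Bounds for Approximate Influence via a Common Influence Point

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a large system can plan in a small local model if it knows how the rest of the system influences that model. Congeduti, Mey and Oliehoek proved that an $L^1$ error $\epsilon$ in this influence costs at most $2h^2|R|\epsilon$ in value, where $h$ is the horizon and $|R|$ bounds the rewards. This paper gives a self-contained proof in a few lines. Both the exact and the approximate influence dominate $1-\epsilon/2$ times a third influence, and multiplying this inequality along a trajectory yields the bound. No Bellman recursion, telescoping sum, coupling or comparison of transition functions is needed. The same argument gives the exact worst-case loss and covers partial observability.

## 1 Introduction

Planning in a multiagent system becomes much cheaper when each agent can ignore most state variables. *Influence-based abstraction* [11] replaces the ignored variables by a predictor of their effect on the remaining ones. The exact predictor loses no value but is rarely computable, so in practice it is learned.

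The main theorem of Congeduti, Mey and Oliehoek [2, Theorem 2] bounds the cost of planning with a learned predictor. However, its proof is indirect. It converts influence errors into transition errors and then imports a perturbation theorem for Markov decision processes (MDPs) [10]. The standard shorter proofs of that theorem still follow the error from one time step to the next. Is this bookkeeping necessary?

In this work we show that it is not. The probability of a trajectory is a product, so a multiplicative comparison of influences extends to trajectories at once. Two nearby influences need not be multiplicatively comparable to each other, but both are comparable to their normalized minimum.

The paper contributes:

1. A direct proof of [2, Theorem 2], with the same hypotheses and constant.
2. The exact worst-case loss, by the same argument applied to each reward separately.
3. Short derivations of the KL and sample-based bounds of [2], with a correction to the statement of the latter.

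## 2 Related work

The proof in [2] rests on the work of Mastin and Jaillet [10], who track errors backwards in time by bounding a multilinear program, and who also give a tight example.

The simplest alternatives we know are the standard proofs of the *simulation lemma* of Kearns and Singh [7]. The original argument multiplies probabilities along paths, but must treat paths through unlikely transitions separately. The usual modern proof subtracts two Bellman equations, inserts a mixed term, applies Hölder's inequality and unrolls the resulting recursion; see [5], [9, Appendix B] and, in telescoped form, [1, Lemma 4]. Suau et al. [13, Lemma 2] apply the simulation lemma to partially observable local models, again after converting influence errors into transition errors. Lobel and Parr [9] obtain the sharp simulation lemma from a recursion on the overlap of the two state distributions. One can also construct a stepwise maximal coupling and follow it until the first disagreement, as in [14, Appendix A.4].

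These proofs are already short. Their main step is to propagate an error, an overlap or a coupling through time, and our proof replaces that step by one pointwise inequality between products. It also makes the conversion to transition errors unnecessary.

The device we use is classical. Extracting a common part of two distributions goes back to Doeblin and underlies maximal coupling [8, Section 4.2], so our proof can be read as the algebraic core of the coupling argument. The same decomposition appears in composition theorems for differential privacy [12, Lemma 23], where the resulting bound $1-(1-\delta)^h$ on total variation is well known [6]. We claim neither the device nor that bound as new. Our point is that once the common part is treated as an influence in its own right, the loss bound needs nothing else.

## 3 Background

### 3.1 Influence-Augmented Local Models

We use the setting of [2]. All sets are finite, and the policies of the other agents are fixed. At each time $t=0,\dots,h-1$ the agent sees an *augmented state* $s^t=(x^t,d^t)$, takes an action $a^t$ and receives $R(s^t,a^t)$. Here $x^t=(x^t_{\rm loc},x^t_{\rm dest})$ is the local state, and the *d-set* $d^t$ records part of the local history. The outside world acts on $x_{\rm dest}$ through the *influence sources* $y^t\in Y_{\rm src}$. We write $|R|=\max_{s,a}|R(s,a)|$.

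**Definition 1** (Influence point). An *influence point* $J$ is a family of probability distributions $J^t(\cdot\mid d)$ on $Y_{\rm src}$, one for each time $t<h$ and d-set value $d$.

**Definition 2** (IALM). The *influence-augmented local model* of $J$ is the MDP with transitions

$$
\mathcal T_J(s^{t+1}\mid s^t,a^t)=\sum_{y}J^t(y\mid d^t)\,K^t(s^{t+1}\mid s^t,a^t,y).
$$

The kernel $K^t$ draws $x^{t+1}$ from $T(x^{t+1}_{\rm loc}\mid x^t,a^t)\,T(x^{t+1}_{\rm dest}\mid x^t,y,a^t)$ and updates the d-set. It does not depend on $J$.

### 3.2 Trajectories and Values

To run a policy $\pi$ in this model, draw $s^0$ from a start distribution $b$. Then repeatedly draw $a^t$ from $\pi$, $y^t$ from $J^t$ and $s^{t+1}$ from $K^t$. The trajectory $\tau=(s^0,a^0,y^0,\dots,s^h)$ has probability

$$
P^\pi_J(\tau)=w^\pi(\tau)\prod_{t=0}^{h-1}J^t(y^t\mid d^t), \tag{1}
$$

where $w^\pi(\tau)\ge0$ collects the factors from $b$, $\pi$ and $K$, and so does not depend on $J$. The policy may be randomized and history dependent. Its value is

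$$
\mathcal V^\pi_J=\sum_\tau P^\pi_J(\tau)\,G(\tau),\qquad G(\tau)=\sum_{t=0}^{h-1}R(s^t,a^t),\qquad |G(\tau)|\le h|R|. \tag{2}
$$

Taking $b$ to be a point mass gives the value of a state. A start at a later time is the same construction with a smaller horizon.

## 4 Planning with an Approximate Influence Point

Let $I$ be the exact influence point and $\hat I$ an approximation. Let $\pi^*$ and $\hat\pi^*$ be any optimal policies of their respective IALMs. The agent computes $\hat\pi^*$ but acts under $I$. It therefore obtains $\mathcal V^{\hat\pi^*}=\mathcal V_I^{\hat\pi^*}$ instead of $\mathcal V^*=\mathcal V_I^{\pi^*}$.

The *value loss* $\|\mathcal V^*-\mathcal V^{\hat\pi^*}\|_\infty$ is the largest gap over all starting times and states. We bound it in terms of

$$
\epsilon=\max_{t,d}\big\|I^t(\cdot\mid d)-\hat I^t(\cdot\mid d)\big\|_1,
\qquad \alpha=1-\epsilon/2\in[0,1].
$$

## 5 Theoretical Loss Bounds

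We state and discuss the bounds here. Complete proofs are in Appendix A.

### 5.1 $L^1$ Loss Bound

The distributions $(0.9,\,0.1,\,0)$ and $(0.9,\,0,\,0.1)$ illustrate the idea. Neither dominates a positive multiple of the other, yet both dominate $0.9\cdot(1,0,0)$.

In general, we first find an influence point $C$ with $I,\hat I\ge\alpha C$. By (1), both trajectory distributions then dominate $\alpha^hP^\pi_C$. This shared part cancels when values are compared, and what remains of each has mass $1-\alpha^h$.

**Theorem 1** ([2, Theorem 2]). *For any influence points $I$ and $\hat I$,*

$$
\|\mathcal V^*-\mathcal V^{\hat\pi^*}\|_\infty\le 2h^2|R|\,\max_{t,d}\big\|I^t(\cdot\mid d)-\hat I^t(\cdot\mid d)\big\|_1 .
$$

The reward at time $t$ depends on only $t$ influence factors. Taking this into account gives the best possible bound, the counterpart for IALMs of the sharp MDP bounds in [9, 10].

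**Theorem 2.** *Let $m=\sum_{t=0}^{h-1}(1-\alpha^t)$. Then*

$$
\|\mathcal V^*-\mathcal V^{\hat\pi^*}\|_\infty\le 2|R|\min\{h,2m\}\le h(h-1)|R|\,\epsilon .
$$

*For every $h\ge1$, $|R|\ge0$ and $\epsilon\in[0,2]$, the first inequality is an equality for some IALM, approximation $\hat I$ and optimal policy $\hat\pi^*$.*

### 5.2 KL Divergence Bound

Pinsker's inequality links Theorem 1 to cross-entropy training, as observed in [2].

**Corollary 1** ([2, Corollary 1]).

$$
\|\mathcal V^*-\mathcal V^{\hat\pi^*}\|_\infty\le 2h^2|R|\max_{t,d}\sqrt{2D_{KL}\big(I^t(\cdot\mid d)\,\|\,\hat I^t(\cdot\mid d)\big)} .
$$

### 5.3 Probabilistic Loss Bound

Suppose the d-set takes at most $|D^h|$ values at each time. For each $(t,d)$, let $I^t_N(\cdot\mid d)$ be the empirical distribution of a fixed number, at least $N$, of independent draws from $I^t(\cdot\mid d)$.

**Corollary 2.** *For every $\eta>0$, with probability at least $1-h|D^h|(2^{|Y_{\rm src}|}-2)e^{-N\eta^2/2}$,*

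$$
\|\mathcal V^*-\mathcal V^{\hat\pi^*}\|_\infty\le 2h^2|R|\Big(\max_{t,d}\big\|I^t_N(\cdot\mid d)-\hat I^t(\cdot\mid d)\big\|_1+\eta\Big).
$$

This is what the proof of [2, Theorem 3] establishes. The statement printed there leaves $\eta$ outside the factor $2h^2|R|$, and Appendix B shows that it fails in that form.

## 6 Further Implications

The proof of Theorem 1 uses the model only through (1) and (2). In a partially observable local model, the observation probabilities simply become further factors of $w^\pi$. Moreover, the optimality of $\hat\pi^*$ is used only in one comparison with a competing policy. The same proof therefore gives the following.

**Observation 1.** *Fix a start distribution and any class $\Pi$ of policies in a possibly partially observable local model. If $\hat\pi$ maximizes $\mathcal V^\pi_{\hat I}$ over $\Pi$, then $\mathcal V^\pi_I-\mathcal V^{\hat\pi}_I\le2h^2|R|\epsilon$ for every $\pi\in\Pi$.*

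The proof is also unchanged if the influence conditions on the current state and action. Taking the source to be the next state then recovers the MDP bound that [2, Theorem 1] imports from [10].

## 7 Conclusions and Discussion

The loss bound for approximate influence follows from two facts: nearby influence points share a large common part, and trajectory probabilities are products. By Theorem 2, these facts already give the best possible bound in terms of $h$, $|R|$ and $\epsilon$. The argument does rely on one constant $\alpha$ serving all d-sets, so it does not by itself give bounds in terms of the average prediction error.

## A Proofs of the Loss Bounds

**Theorem 1.** $\|\mathcal V^*-\mathcal V^{\hat\pi^*}\|_\infty\le2h^2|R|\epsilon$.

*Proof.* Since $\min(p,q)=\frac12(p+q-|p-q|)$, the pointwise minimum of $I^t(\cdot\mid d)$ and $\hat I^t(\cdot\mid d)$ has total mass at least $\alpha=1-\epsilon/2$. Normalize it to a distribution $C^t(\cdot\mid d)$. (If the mass is zero, then $\alpha=0$ and any distribution will do.) Thus $I\ge\alpha C$ and $\hat I\ge\alpha C$. By (1), for every policy $\pi$, the two vectors

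$$
P^\pi_I-\alpha^hP^\pi_C\qquad\text{and}\qquad P^\pi_{\hat I}-\alpha^hP^\pi_C
$$

are nonnegative. Each sums to $1-\alpha^h$, which is at most $h\epsilon/2$ by Bernoulli's inequality. Their difference $P^\pi_I-P^\pi_{\hat I}$ therefore has $1$-norm at most $h\epsilon$, and (2) gives $|\mathcal V^\pi_I-\mathcal V^\pi_{\hat I}|\le\Delta:=h^2|R|\epsilon$. As $\hat\pi^*$ is optimal for $\hat I$,

$$
\mathcal V^{\pi^*}_I\le\mathcal V^{\pi^*}_{\hat I}+\Delta\le\mathcal V^{\hat\pi^*}_{\hat I}+\Delta\le\mathcal V^{\hat\pi^*}_I+2\Delta. \tag{3}
$$

This holds from every state, and a later start only reduces $h$. ∎

**Theorem 2.** *The value loss is at most $2|R|\min\{h,2m\}\le h(h-1)|R|\epsilon$, and the first bound is attained.*

*Proof.* The probability of a prefix $(s^0,a^0,y^0,\dots,s^t,a^t)$ has the form (1) with $t$ influence factors. By the preceding argument, its distributions under $I$ and $\hat I$ differ by at most $2(1-\alpha^t)$ in $1$-norm. The expected rewards at time $t$ thus differ by at most $2|R|(1-\alpha^t)$, so (3) holds with $\Delta=2|R|m$. The loss is also at most $2h|R|$ by (2). Neither bound increases for a later start. Finally, $m\le\sum_{t<h}t\epsilon/2=h(h-1)\epsilon/4$.

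For equality it suffices, by scaling, to take $|R|=1$. Let the d-set be empty and the sources independent in $\{-1,0,1\}$, with

$$
I(0)=\hat I(0)=\alpha,\qquad I(1)=\hat I(-1)=1-\alpha .
$$

The $L^1$ error is $\epsilon$. The local state stores the agent's first action $u\in\{-1,1\}$ and the first nonzero source $z$, with $z=0$ until one occurs. Later actions have no effect. Noting that $m\le h-1$, set $c=\min\{1,m/(h-m)\}$. The reward at each time is $uc$ if $z=0$ and $uz$ otherwise.

In both models, $z\ne0$ at time $t$ with probability $1-\alpha^t$. Hence

$$
\mathcal V^u_I=u\big(c(h-m)+m\big),\qquad \mathcal V^u_{\hat I}=u\big(c(h-m)-m\big).
$$

Since $c(h-m)=\min\{h-m,m\}\le m$, the action $u=-1$ is optimal for $\hat I$. Under $I$ it loses $2(c(h-m)+m)=2\min\{h,2m\}$. ∎

**Corollary 1.** *The value loss is at most $2h^2|R|\max_{t,d}\sqrt{2D_{KL}(I^t(\cdot\mid d)\,\|\,\hat I^t(\cdot\mid d))}$.*

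*Proof.* Insert Pinsker's inequality $\|p-q\|_1\le\sqrt{2D_{KL}(p\|q)}$, with natural logarithms [3], into Theorem 1. ∎

**Corollary 2.** *With probability at least $1-h|D^h|(2^{|Y_{\rm src}|}-2)e^{-N\eta^2/2}$, the value loss is at most $2h^2|R|(\max_{t,d}\|I^t_N(\cdot\mid d)-\hat I^t(\cdot\mid d)\|_1+\eta)$.*

*Proof.* If $\|I^t_N(\cdot\mid d)-I^t(\cdot\mid d)\|_1>\eta$, then some nonempty proper subset $B\subset Y_{\rm src}$ satisfies $I^t_N(B\mid d)-I^t(B\mid d)>\eta/2$. By Hoeffding's inequality [4], the mean of $n$ independent indicators exceeds its expectation by $\lambda>0$ with probability at most $e^{-2n\lambda^2}$. Each triple $(t,d,B)$ therefore has such an excess with probability at most $e^{-N\eta^2/2}$, and there are at most $h|D^h|(2^{|Y_{\rm src}|}-2)$ triples.

When no excess occurs, the triangle inequality gives $\epsilon\le\max_{t,d}\|I^t_N(\cdot\mid d)-\hat I^t(\cdot\mid d)\|_1+\eta$. Theorem 1 completes the proof. ∎

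## B The Placement of the Sampling Error

Take $h=2$, an empty d-set and $N=1$. Let the sources be independent signs with $I(1)=2/3$, and let $\hat I(-1)=1$. The agent's first action is a guess of $y^0$. Its only reward comes at time $1$, and is $6$ for a correct guess and $-6$ otherwise. The policy $\hat\pi^*$ guesses $-1$ and loses $4$.

With probability $1/9$, the samples for both times equal $-1$, so that $I_N=\hat I$. For $\eta=3$, the bound $2h^2|R|\max_{t,d}\|I^t_N-\hat I^t\|_1+\eta$ then equals $3$ and is violated. The printed form of [2, Theorem 3] allows a failure probability of only $4e^{-9/2}<1/9$, so it does not hold.
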